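# Strong Convexity of Sets and Sampling in Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex bodies in Euclidean space have no bottlenecks, so they can be sampled and measured in polynomial time. In negative curvature, convexity gives neither guarantee. We show that strong convexity of the set, in the sense of Scieur, Martínez-Rubio, Kerdreux, d'Aspremont and Pokutta, restores both, and we determine how much of it is needed. If $\mathrm{Ric}\ge-(n-1)k^2$, every convex body whose boundary has curvature at least $k$ satisfies a dimension-free isoperimetric inequality. This gives polynomial-time algorithms for sampling and volume on Cartan–Hadamard manifolds. In hyperbolic space the threshold $k$ is exact: below it, both problems need exponentially many membership queries. For $d\times d$ positive definite matrices, both problems are polynomial on $\alpha$-strongly convex sets when $\alpha\ge(2d)^{-1/2}$, and need $e^{\Omega(d^2)}$ queries when $\alpha\le c\,d^{-1/2}$.

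## 1 Introduction

*Isoperimetry* is the property of convex bodies behind randomized algorithms in high dimension. A Euclidean convex body of diameter $D$ has Cheeger constant at least of order $1/D$. Random walks therefore mix rapidly on it, and its volume can be approximated in polynomial time [2, 3]. Goyal and Shetty [4] extended the sampling result to manifolds of nonnegative curvature.

Several manifolds used in optimization and statistics are negatively curved, notably hyperbolic space and the positive definite matrices. There, convexity is much weaker. If $\mathrm{Ric}\ge-(n-1)k^2$ and $kD>0$ is fixed, the optimal isoperimetric bound for convex sets decays exponentially with the dimension $n$ [5].

In normed spaces, a curved boundary improves concentration and isoperimetry [6, 7, 8]. On manifolds, the second fundamental form enters heat flow estimates much as Ricci curvature does [9, 10]. Convexity with respect to horospheres has been used for Dirichlet gap estimates [11] and for optimization [12].

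**Motivation.** Scieur et al. [1] defined strongly convex sets in Riemannian manifolds and used them to accelerate the Frank–Wolfe algorithm. They named concentration among the classical benefits of strong convexity and anticipated further algorithmic uses. We ask whether the curvature of a set can cancel the negative curvature of the space around it. It can, and the gain is from exponential to polynomial complexity.

**Contributions.**

1. In Section 3, we prove a dimension-free Cheeger inequality for bodies with boundary curvature at least $\lambda$, assuming only $\mathrm{Ric}\ge-(n-1)k^2$ and $\lambda\ge k$. Slightly above this threshold, we obtain the optimal order $\sqrt{n(\lambda^2-k^2)}$. The boundary need not be smooth.
2. In Section 4, we derive algorithms for sampling and volume. To our knowledge, they are the first that are polynomial in the dimension for bodies given by membership oracles in variable negative curvature, at scales where $kD$ is of order one.
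3. In Section 5, we prove exponential lower bounds for all randomized algorithms. They match the threshold exactly in hyperbolic space, and up to a constant factor for positive definite matrices.

## 2 Preliminaries and Notations

Throughout, $(\mathcal M,g)$ is a complete connected Riemannian manifold of dimension $n\ge2$, and $B(x,r)$ is a closed ball. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 2.1 Riemannian Manifolds

A *Cartan–Hadamard manifold* is simply connected and has $\sec\le0$. On such a manifold, $\operatorname{Exp}_x^{-1}$ and projections onto convex sets are $1$-Lipschitz. If also $\mathrm{Ric}\ge-(n-1)k^2$, the volume density $J(t)$ in polar coordinates satisfies
$$
\frac{n-1}{t}\le\partial_t\log J\le(n-1)\Big(\frac1t+k\Big),\qquad 1\le \frac{J(t)}{t^{n-1}}\le e^{(n-1)k^2t^2/6}. \tag{1}
$$

**Example: Positive Definite Matrices.** Let $\mathcal P_d$ be the real positive definite $d\times d$ matrices, with metric $\operatorname{tr}(X^{-1}UX^{-1}V)$. It is a Cartan–Hadamard symmetric space of dimension $n=d(d+1)/2$. At the identity, $\operatorname{Exp}_I(W)=e^W$ and $\mathrm{Rm}(U,V,V,U)=-\frac14|[U,V]|^2$, where $|\cdot|$ is the Frobenius norm. It follows that $\mathrm{Ric}\ge-d/4$.

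### 2.2 Sets in Riemannian Manifolds

A *body* is a compact set $\mathcal C$, with nonempty interior and nonempty boundary, in which any two points are joined by a minimizing geodesic of $\mathcal M$.

**Definition 2.1 (Geodesic Strong Convexity [1, Definition 3.2]).** A body $\mathcal C$ is *$\alpha$-strongly convex* if every minimizing geodesic $\gamma:[0,1]\to\mathcal C$, of length $\ell$, satisfies
$$
B\big(\gamma(t),\,\alpha t(1-t)\ell^2\big)\subseteq\mathcal C\qquad\text{for all }t\in[0,1]. \tag{2}
$$

The exact threshold concerns a local form of this condition.

**Definition 2.2 ($\lambda$-Convexity).** Let $\lambda>0$. A body is *$\lambda$-convex* if, for every $\alpha<\lambda/2$, there is $\ell_0>0$ such that (2) holds whenever $\ell\le\ell_0$.

For a smooth boundary, this means that the second fundamental form satisfies $\mathrm{II}\ge\lambda$. In hyperbolic space of curvature $-k^2$, the $k$-convex bodies are called *horoconvex*. Every $\alpha$-strongly convex body is $2\alpha$-convex.

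We use three elementary facts in Cartan–Hadamard manifolds.

- Both notions are preserved by finite intersections with nonempty interior.
- A ball of radius $R$ is $1/(2R)$-strongly convex, because $\operatorname{dist}(o,\gamma(t))^2\le R^2-t(1-t)\ell^2$.
- An $\alpha$-strongly convex body has diameter at most $1/\alpha$. To see this, apply (2) to a diameter and let $t\to0$.

### 2.3 Isoperimetry and Oracles

The *Cheeger constant* of a probability measure $\mu$ is the largest $h$ such that
$$
h\,\min_{m\in\mathbb R}\int|f-m|\,d\mu\le\int|\nabla f|\,d\mu \tag{3}
$$
for all bounded Lipschitz $f$. Equivalently, $h\int f\,d\mu\le\int|\nabla f|\,d\mu$ whenever $f\ge0$ and $\mu(f>0)\le1/2$. By the coarea formula, it is also equivalent that $\operatorname{Per}(E)\ge h\mu(E)$ whenever $\mu(E)\le1/2$. Here $\operatorname{Per}$ is the relative perimeter, normalized like $\mu$. We write $h(\mathcal C)$ for the Cheeger constant of the uniform measure on $\mathcal C$.

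An algorithm is given a membership oracle for $\mathcal C$, a ball $B(o,r)\subseteq\mathcal C$, and the parameters in the hypotheses. One *operation* is a query, an arithmetic operation, an evaluation of $\operatorname{Exp}$, $\operatorname{Exp}^{-1}$ or the metric, or a uniform draw from an interval or a tangent ball.

To *sample* is to output a point whose law is within $\varepsilon$ of uniform in total variation. To *estimate the volume* is to do so with relative error $\varepsilon$, with probability at least $3/4$.

## 3 Isoperimetry of Strongly Convex Sets

### 3.1 Main Result

**Theorem 3.1 (Strong Convexity Offsets Negative Curvature).** Let $\mathcal C$ be a $\lambda$-convex body of diameter $D$. Assume $\mathrm{Ric}\ge-(n-1)k^2$ on $\mathcal C$, with $0\le k\le\lambda$, and set $K=(n-1)(\lambda^2-k^2)$.

(a) $h(\mathcal C)\ge c_*(kD)/D$, where $c_*$ is a positive nonincreasing function independent of $n$, $\mathcal M$ and $\mathcal C$.

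(b) If $K\ge C\lambda^2$, then $h(\mathcal C)\ge c\sqrt K$.

(c) If $\mathcal M$ is Cartan–Hadamard with $\sec\ge-k^2$, $k>0$, and $\mathcal C\subseteq B(o,R)$, then $h(\mathcal C)\ge c\,k/\sinh(kR)$.

In particular, an $\alpha$-strongly convex body in a Cartan–Hadamard manifold with $\mathrm{Ric}\ge-4(n-1)\alpha^2$ satisfies the Euclidean bound $h(\mathcal C)\ge c/D$.

**Example: Hyperbolic Balls.** A ball of radius $R$ in curvature $-k^2$ has $\lambda=k\coth(kR)$ and $K=(n-1)k^2/\sinh^2(kR)$. For $n\ge3$, cutting it in half gives $h\le C\sqrt K$. So (b) is optimal up to a constant, and (c) has the optimal dependence on $R$.

### 3.2 Smooth Approximation

Let $\rho$ be the distance to $\partial\mathcal C$. The next lemma, proved in Appendix A, contains everything we need about the boundary.

**Lemma 3.2 (Smooth Approximation).** Under the hypotheses of Theorem 3.1, there is a sequence of smooth bodies $\Omega\subset\mathcal C$ with $\operatorname{vol}(\mathcal C\setminus\Omega)\to0$. They carry smooth functions $\psi\ge0$, vanishing on $\partial\Omega$ with nonzero gradient there, such that
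$$
|\nabla\psi|\le\lambda,\qquad \Delta\psi\le-(n-1)\lambda^2+o(1),\qquad \mathrm{II}>|\nabla\psi|\ \text{ on }\partial\Omega .
$$
Along the sequence, $\psi-\lambda\rho\to0$ uniformly and $|\nabla\psi|\to\lambda$ almost everywhere.

If $\sec\ge-\lambda^2$ on $\mathcal C$, then $\rho$ is concave. In that case $-\operatorname{Hess}\psi\ge H$ for positive semidefinite forms $H$ with $H-(\lambda^2g-d\psi^2)\to0$ uniformly.

Inequality (3) passes to limits in total variation, so it suffices to bound the Cheeger constants of the bodies $\Omega$.

### 3.3 Heat Flow with a Boundary Weight

In this subsection, $\Omega$ is any compact connected manifold with smooth boundary, $\mu$ is its uniform measure, and $P_t$ is its Neumann heat semigroup.

We weight the gradient by $e^{-\psi}$. The convexity of the boundary pays for the normal derivative of the weight, and in exchange $\mathrm{Ric}$ is replaced by $\mathrm{Ric}-\Delta\psi$. Such weights go back to Chen [13], who used them for nonconvex boundaries; see also [9, 10]. The form of (4) is that of Souplet and Zhang [14]. The point here is that all terms of order $n$ cancel.

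**Lemma 3.3 (Gradient Estimate).** Let $\psi\ge0$ be smooth, with $|\nabla\psi|\le\lambda$ on $\Omega$ and $\mathrm{II}>|\nabla\psi|$ on $\partial\Omega$. Assume $\mathrm{Ric}-(\Delta\psi)g\ge(K-\lambda^2)g$ with $K\ge0$. Then the Neumann spectral gap is at least $K-2\lambda^2$. Moreover, every $u=P_tf$ with $0\le f\le1$ satisfies
$$
|\nabla u|\le e^{\psi}\,(3\lambda+t^{-1/2})\;u\log(e^2/u). \tag{4}
$$

*Proof.* Let $u$ solve the Neumann heat equation, and put $G=e^{-\psi}|\nabla u|$. Where $G>0$, Bochner's formula and Kato's inequality give $(\Delta-\partial_t)|\nabla u|\ge(\Delta\psi+K-\lambda^2)|\nabla u|$. Substituting $|\nabla u|=e^\psi G$ cancels $\Delta\psi$ and leaves
$$
(\Delta-\partial_t)G\ge(K-2\lambda^2)G-2\lambda|\nabla G|. \tag{5}
$$
At a boundary point with $G>0$, the unit vector $\xi=\nabla u/|\nabla u|$ is tangent to $\partial\Omega$. The outer normal derivative is
$$
\partial_\nu G=-\big(\partial_\nu\psi+\mathrm{II}(\xi,\xi)\big)G<0. \tag{6}
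$$

Start the flow at a nonconstant eigenfunction. By (6), $G$ has its spatial maximum in the interior. There, (5) shows that the eigenvalue is at least $K-2\lambda^2$.

For (4), approximation lets us assume that $u$ is smooth up to $t=0$ and bounded away from zero. Put
$$
a=3\lambda+t^{-1/2},\qquad \Lambda=\log(e^2/u)\ge2,\qquad U(u)=u\Lambda .
$$
Then $0<U'<\Lambda$ and $U''=-1/u$. For small $t$ we have $G<aU(u)$.

Suppose that equality holds for a first time at some point. By (6), that point is interior. There $\nabla G=aU'\nabla u$, and (5) gives
$$
0\ge(\Delta-\partial_t)(G-aU)\ge-2\lambda^2aU+a|\nabla u|\Big(\frac{|\nabla u|}{u}-2\lambda U'\Big)+a'U .
$$
Since $|\nabla u|\ge G=au\Lambda$, the parenthesis is at least $2(a-2\lambda)$. Dividing by $aU$ yields
$$
0\ge-2\lambda^2+2a(a-2\lambda)-\frac1{2t}.
$$
This is impossible, because $a(a-2\lambda)\ge3\lambda^2+1/t$. ∎

Following Ledoux [15], we measure the heat that enters a set $E$ of finite perimeter:
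$$
\mathcal F_t(E)=\int_EP_t\mathbf 1_{E^c}\,d\mu=\int_{E^c}P_t\mathbf 1_{E}\,d\mu .
$$
Differentiate in $t$, apply the Gauss–Green formula, and use (4) with $U\le2$. This gives
$$
\mathcal F_t(E)\le(6\lambda t+4\sqrt t)\operatorname{Per}_\psi(E), \tag{7}
$$
where $\operatorname{Per}_\psi$ is the perimeter weighted by $e^\psi$.

We also need to know that mass sits near the boundary. Hardy inequalities are used for a similar purpose in [8].

**Lemma 3.4 (Hardy Inequality).** Let $\psi\ge0$ vanish on $\partial\Omega$, with $|\nabla\psi|\le\lambda$ and $\Delta\psi\le-b<0$. Every $f\ge0$ of bounded variation satisfies
$$
\int f\,d\mu\le\Big(1+\frac{\lambda^2}b\Big)\int fe^{-\psi}\,d\mu+\frac\lambda b\int|\nabla f|\,d\mu .
$$

*Proof.* Integration by parts gives
$$
b\int f(1-e^{-\psi})\le-\int f(1-e^{-\psi})\Delta\psi\le\lambda\int|\nabla f|+\lambda^2\int fe^{-\psi}.\qquad∎
$$

### 3.4 Proof under a Ricci Bound

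Take $(\Omega,\psi)$ far enough along the sequence of Lemma 3.2. Then Lemma 3.3 applies, with the $K$ of the theorem. Let $v=\mu(E)\le1/2$.

*Proof of Theorem 3.1(a).* Decreasing $\lambda$ beforehand, we may assume $\lambda D\le kD+1$. We may also assume $\psi\le\lambda D+1$.

Let $u=P_t\mathbf 1_{E^c}$ with $t=D^2$. Its mean is at least $1/2$, so $\log(e^2/u)\le3$ at some point. By (4),
$$
|\nabla\log\log(e^2/u)|\le e^{\lambda D+1}(3\lambda+1/D).
$$
The intrinsic diameter of $\Omega$ is at most $D$. Hence $u\ge\eta$ everywhere, for some $\eta>0$ that depends only on $kD$. By (7),
$$
\eta v\le\mathcal F_t(E)\le(6\lambda D+4)\,e^{\lambda D+1}D\operatorname{Per}(E).\qquad∎
$$

*Proof of Theorem 3.1(b).* Assume $\sqrt K\ge240\lambda$ and take $t=1/K$. The spectral gap is at least $K/2$, so
$$
\mathcal F_t(E)\ge v(1-v)(1-e^{-1/2})\ge v/6 .
$$
By (7), $v\le60K^{-1/2}\operatorname{Per}_\psi(E)$.

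Let $f\ge0$ with $\mu(f>0)\le1/2$. Applying this bound to the level sets of $fe^{-\psi}$ gives
$$
\int fe^{-\psi}\le\frac{60}{\sqrt K}\int e^\psi|\nabla(fe^{-\psi})|\le\frac{60}{\sqrt K}\int|\nabla f|+\frac14\int f .
$$
Lemma 3.4 with $b=K/2$ gives $\int f\le2\int fe^{-\psi}+K^{-1/2}\int|\nabla f|$. Together, these yield $\int f\le242K^{-1/2}\int|\nabla f|$. ∎

### 3.5 Proof under a Sectional Bound

Here we stretch the metric in the direction normal to the boundary. This makes the curvature almost nonnegative, while the uniform measure and the metric of the boundary stay the same.

*Proof of Theorem 3.1(c).* Part (a) covers $kR\le1$. Assume $kR>1$, take $\lambda=k$, and set
$$
L=\frac{\pi\sinh(kR)}k,\qquad Q=(n-1)^2k^2L^2 .
$$
Define $a>0$ by $1+a^2k^2=Q$. Let
$$
\tilde g=g+a^2d\psi^2,\qquad q=1+a^2|\nabla\psi|^2\le Q .
$$
We have $|\tilde\nabla f|\le|\nabla f|$. The volume density $\sqrt q$ of $\tilde g$ is bounded and tends to a constant almost everywhere. So it suffices to show that $(\Omega,\tilde g)$ has Cheeger constant at least $c/L$.

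*Curvature.* The metric $\tilde g$ is that of the graph of $a\psi$ in $\Omega\times\mathbb R$. Let $X,Y$ be $g$-orthonormal, and put $p^2=(X\psi)^2+(Y\psi)^2$. By Lemma 3.2, the determinant of $\operatorname{Hess}\psi$ on their span is nonnegative and at least $k^2(k^2-p^2)-o(1)$. The Gauss equation gives
$$
\widetilde{\mathrm{Rm}}(X,Y,Y,X)\ge-k^2+\frac{a^2k^2(k^2-p^2)}Q-o(1)=-\frac{k^2}Q(1+a^2p^2)-o(1).
$$
Since $|X\wedge Y|^2_{\tilde g}=1+a^2p^2$, the sectional curvature of $\tilde g$ is at least $-k^2/Q-o(1)$. In particular, $\widetilde{\mathrm{Ric}}\ge-4/L^2$.

We also have $\widetilde{\operatorname{Hess}}\,\psi=q^{-1}\operatorname{Hess}\psi$, so the boundary remains strictly convex. Thus (4) and (7) hold for $\tilde g$, with zero weight and with $2/L$ in place of $\lambda$.

*The collar.* Put $\Psi=(n-1)\psi$. The function $\psi$ is concave, and $\tilde g=g$ on $\ker d\psi$. Taking the trace of its Hessian, we obtain
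$$
|\tilde\nabla\Psi|\le\frac{(n-1)k}{\sqrt Q}=\frac1L,\qquad
\tilde\Delta\Psi\le-\frac{(n-1)^2k^2}Q+o(1)\le-\frac1{2L^2}. \tag{8}
$$

Let $T=\{\Psi\le3\}$. Each point of $T$ is within $\tilde g$-distance $\sqrt Q\,\rho\le3L+o(1)$ of $\partial\Omega$. The projection onto $\Omega$ maps $\partial B(o,R)$ onto $\partial\Omega$ and is $1$-Lipschitz. By Rauch's theorem, $\partial\Omega$ therefore has intrinsic diameter at most $L$, in both metrics. Hence $T$ has $\tilde g$-diameter at most $8L$.

*Conclusion.* All quantities now refer to $\tilde g$. Let $v=\mu(E)\le1/2$. We may assume $\operatorname{Per}(E)\le v/(4L)$. Lemma 3.4 and (8) give $\int_Ee^{-\Psi}\ge v/6$, so
$$
\mu(E\cap T)\ge(1/6-e^{-3})v\ge v/9 .
$$
In the same way, $\mu(E^c\cap T)\ge v/9$.

Take $t=L^2$. At a given point of $T$, one of $P_t\mathbf 1_E$ and $P_t\mathbf 1_{E^c}$ is at least $1/2$. As in part (a), (4) shows that this function is at least $c$ on all of $T$. Therefore $cv/9\le\mathcal F_t(E)\le16L\operatorname{Per}(E)$. ∎

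## 4 Sampling and Volume on Strongly Convex Sets

**Theorem 4.1 (Polynomial-Time Algorithms).** Let $\mathcal M$ be Cartan–Hadamard, and let $\mathcal C\supseteq B(o,r)$ be a body.

(a) Suppose that $\mathcal C$ is $\alpha$-strongly convex. If $\mathrm{Ric}\ge-4(n-1)\alpha^2$, one can sample from $\mathcal C$ in $\operatorname{poly}(n,\frac1{\alpha r},\log\frac1\varepsilon)$ operations. If $\mathrm{Ric}\ge-(n-1)\alpha^2$, one can estimate its volume in $\operatorname{poly}(n,\frac1{\alpha r},\frac1\varepsilon)$ operations.

(b) Suppose that $\sec\ge-k^2$ and that $\mathcal C\subseteq B(o,R)$ is $k$-convex. One can sample from $\mathcal C$ in $\operatorname{poly}(n,\frac Rr,e^{kR},\log\frac1\varepsilon)$ operations. In constant curvature $-k^2$, one can estimate its volume in $\operatorname{poly}(n,\frac Rr,e^{kR},\frac1\varepsilon)$ operations.

**Example: Positive Definite Matrices.** On $\mathcal P_d$ we have $n-1\ge d^2/2$. Both conclusions of (a) therefore hold when $\alpha\ge(2d)^{-1/2}$. This includes every body that is an intersection of balls of radius at most $\sqrt{d/2}$.

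### 4.1 From Isoperimetry to Sampling

Let $x_s$ be the point obtained by moving $x$ a distance $s$ toward $o$, stopping at $o$. The map $x\mapsto x_s$ is $1$-Lipschitz, as it is the gradient flow of a convex function. We say that $\mathcal C$ has *aperture* $\tau\in(0,1]$ if $B(x_s,\tau s)\subseteq\mathcal C$ for all $x\in\mathcal C$ and $0\le s\le\operatorname{dist}(o,x)$.

To keep the walk from stalling in corners, we let it leave $\mathcal C$ at a penalty, as Applegate and Kannan did in Euclidean space [16]. See [17] for recent work on sampling nonconvex Euclidean sets.

**Proposition 4.2 (Penalized Geodesic Walk).** Let $\mathcal M$ be Cartan–Hadamard with $\mathrm{Ric}\ge-(n-1)k^2$. Let $B(o,r)\subseteq\mathcal C\subseteq B(o,R)$ be a body with aperture $\tau$ and $h(\mathcal C)\ge h$. One can sample from $\mathcal C$ in
$$
\operatorname{poly}\Big(n,\ \frac1\tau,\ \frac Rr,\ kR,\ \frac1{hR},\ \log\frac1\varepsilon\Big)
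$$
operations.

*Proof.* Rescale so that $r=1$, and put $\beta=n(1+k)$. Define
$$
s(x)=\min\{s\ge0:x_s\in\mathcal C\},\qquad N(x)=\lceil2\beta s(x)\rceil,\qquad \pi\propto e^{-N}\operatorname{vol}.
$$
Suppose $\operatorname{dist}(x,y)\le1$, and let $s'=s(x)+\operatorname{dist}(x,y)/\tau$. The ball of radius $\operatorname{dist}(x,y)$ around $x_{s'}$ lies in $\mathcal C$, either by the aperture condition or because $x_{s'}=o$. That ball contains $y_{s'}$. Hence $s$ is $1/\tau$-Lipschitz.

*Isoperimetry of $\pi$.* Consider a ray from $o$ that leaves $\mathcal C$ at time $\ell\ge1$, and a bounded Lipschitz function $F\ge0$. By (1), the weight $W=Je^{-2\beta s}$ satisfies $W'\le-\beta W$ beyond $\ell$. Therefore
$$
\beta\int_\ell^\infty FW\le F(\ell)J(\ell)+\int_\ell^\infty|F'|W .
$$
Again by (1),
$$
F(\ell)J(\ell)=\frac1\ell\int_0^\ell(tFJ)'\le\beta\int_0^\ell FJ+\int_0^\ell|F'|J .
$$
Integrating over all rays gives
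$$
\int_{\mathcal M\setminus\mathcal C}Fe^{-2\beta s}\le\int_{\mathcal C}F+\frac1\beta\int_{\mathcal M}|\nabla F|e^{-2\beta s}.
$$
Taking $F=1$ shows that $\pi(\mathcal C)\ge1/2$. Now take $F=|f-m|$, with $m$ a median of $f$ on $\mathcal C$. This shows that $\pi$ has Cheeger constant at least $h_\pi=e^{-1}(2/h+1/\beta)^{-1}$.

*The walk.* Let $\delta=\tau/(2\beta)$. From $x$, stay put with probability $1/2$. Otherwise, propose $y=\operatorname{Exp}_x(\xi)$, with $\xi$ uniform in the tangent ball of radius $\delta$. Accept with probability $\min\{1,e^{N(x)-N(y)}\}$. Since $|N(x)-N(y)|\le1$, two queries determine $N(y)$.

The Jacobian of the exponential map is symmetric in its two endpoints, so the chain is reversible for $\pi$. By (1), this Jacobian lies in $[1,2]$ at distances up to $\delta$.

Let $\omega_n$ be the volume of the Euclidean unit ball. If $\operatorname{dist}(x,x')\le\delta/n$, the transitions from $x$ and $x'$ both have density at least $1/(4e\,\omega_n\delta^n)$ on $B(x,(1-1/n)\delta)$. That ball has volume at least $\omega_n\delta^n/4$. The two transitions therefore overlap by at least $p=1/(16e)$.

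*Mixing.* We use the standard conductance argument. Given a set $A$, consider the points of $A$, and the points of $A^c$, that change sides with probability less than $p/2$. These two subsets are at distance at least $\delta/n$. Applying the Cheeger inequality to the region between them shows that the conductance is at least $\phi=c\min\{1,h_\pi\delta/n\}$.

Start from one proposal at $o$. By (1), its density with respect to $\pi$ is at most $M=2(R/\delta)^ne^{nkR}$. By [3, Corollary 1.5], the distance to $\pi$ after $j$ steps is at most $\sqrt M(1-\phi^2/2)^j$.

Finally, $\pi$ conditioned on $\mathcal C$ is uniform. Run $O(\log\frac1\varepsilon)$ independent walks and return the first endpoint that lies in $\mathcal C$, or $o$ if there is none. ∎

### 4.2 Proof of Theorem 4.1

*Sampling.* In case (a), take $R=1/\alpha$ and $k=2\alpha$. Theorem 3.1(a) gives $h(\mathcal C)\ge c\alpha$.

We claim that $\mathcal C$ has aperture $\alpha r/2$. If $\operatorname{dist}(o,x_s)\ge r/2$, this is (2) for the segment from $o$ to $x$. Otherwise $B(x_s,r/2)\subseteq B(o,r)$, which suffices because $s\le1/\alpha$.

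In case (b), use Theorem 3.1(c). The aperture is at least $r/R$, because $\rho$ is concave and $\rho(o)\ge r$. In both cases, Proposition 4.2 applies.

*Volume.* Let $m=n(1+kR)$ and set
$$
t_0=\min\{r,\varepsilon R/m\},\qquad t_i=t_0(1+1/m)^i,\qquad \mathcal C_i=\mathcal C\cap B\big(o,\min\{t_i,R\}\big).
$$
By (1), $\operatorname{vol}\mathcal C_0$ equals $\omega_nt_0^n$ up to a relative error $\varepsilon/4$. Also, $(tJ)'\le mJ$ for $t\le R$. Hence $t^{-m}\int_0^tJ$ is nonincreasing on each ray, and $\operatorname{vol}\mathcal C_{i+1}\le e\operatorname{vol}\mathcal C_i$. The sequence reaches $\mathcal C$ after polynomially many stages.

In case (a), each $\mathcal C_i$ is $\alpha/2$-strongly convex. In hyperbolic space, balls are $k$-convex (see Section 5.1), so each $\mathcal C_i$ is $k$-convex. Under the stated hypotheses we can therefore sample from every $\mathcal C_i$. As in [2], we estimate each ratio $\operatorname{vol}\mathcal C_i/\operatorname{vol}\mathcal C_{i+1}$ by an empirical frequency and multiply the results. ∎

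## 5 Lower Bounds below the Threshold

With slightly less strong convexity, a body can agree with a ball in almost every direction while most of its volume lies elsewhere. Call a class of bodies *$q$-hard* if sampling with $\varepsilon=1/4$ and volume estimation with $\varepsilon=1/2$ each need at least $q$ queries in the worst case.

**Lemma 5.1 (Hidden Volume).** Suppose a class contains a ball $B$ and a random body $\mathcal C\supseteq B$ with $\operatorname{vol}\mathcal C\ge4\operatorname{vol}B$. Suppose that $\Pr[x\in\mathcal C\setminus B]\le p$ for every $x$. Then the class is $(\frac1{2p}-1)$-hard.

*Proof.* Run an algorithm with $q$ queries on $B$ and on $\mathcal C$, using the same randomness. Except with probability $(q+1)p$, the run on $B$ neither queries nor outputs a point of $\mathcal C\setminus B$. In that event the two runs coincide.

A correct sampler for $\mathcal C$ outputs a point of $\mathcal C\setminus B$ with probability at least $1/2$. A correct volume estimator gives different answers in the two runs with probability at least $1/2$. In either case, $(q+1)p\ge1/2$. ∎

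### 5.1 Hyperbolic Space

**Theorem 5.2 (Exact Threshold).** Let $n\ge3$, $0<\lambda<1$ and $a=\operatorname{artanh}\lambda$. In hyperbolic space of curvature $-1$, the $\lambda$-convex bodies with $B(o,a+1)\subseteq\mathcal C\subseteq B(o,a+5)$ form a $(\frac12e^{n/8}-1)$-hard class.

*Proof.* For unit vectors $\xi,\omega\in T_o\mathcal M$, let
$$
f_\xi(\operatorname{Exp}_o t\omega)=\cosh1\,\sinh t\,\langle\omega,\xi\rangle-\sinh1\,\cosh t .
$$
This is the hyperbolic sine of the signed distance to the hyperplane that crosses the ray $\xi$ orthogonally at distance $1$. Let $E_\xi=\{f_\xi\le\sinh a\}$.

Along unit-speed geodesics, $f_\xi''=f_\xi$. So a geodesic of length $\ell$ with endpoints in $E_\xi$ satisfies
$$
f_\xi(\gamma(t))\le\sinh a\,\frac{\sinh t\ell+\sinh(1-t)\ell}{\sinh\ell}
=\sinh a\,\Big(1-t(1-t)\ell^2\big(\tfrac12+O(\ell^2)\big)\Big).
$$
Thus $E_\xi$ is convex, and $\gamma(t)$ lies at depth at least $t(1-t)\ell^2(\frac12\tanh a+O(\ell^2))$, uniformly in $\xi$. The same computation with $\cosh\operatorname{dist}(o,\cdot)$ shows that a ball of radius $R$ is $\coth R$-convex.

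For a uniformly random unit vector $\theta$, the body
$$
\mathcal C=B(o,a+5)\cap\bigcap_{\langle\xi,\theta\rangle\le1/2}E_\xi
$$
is therefore $\lambda$-convex. It contains $B=B(o,a+1)$, and it agrees with $B$ on every ray $\xi$ with $\langle\xi,\theta\rangle\le1/2$. The standard bound on spherical caps gives $p\le e^{-n/8}$.

Let $z=\operatorname{Exp}_o(3\theta)$. For $\langle\xi,\theta\rangle\le1/2$, we have $f_\xi(z)\le-0.4\cosh3<-\sinh2$. Hence $B(z,a+2)\subseteq\mathcal C$, and $\operatorname{vol}\mathcal C\ge e^{n-1}\operatorname{vol}B$. Lemma 5.1 applies. ∎

### 5.2 Symmetric Positive Definite Matrices

**Theorem 5.3 (Threshold for Matrices).** For large $d$, the $cd^{-1/2}$-strongly convex bodies in $\mathcal P_d$ with $B(I,\sqrt d)\subseteq\mathcal C\subseteq B(I,3\sqrt d)$ form an $e^{cd^2}$-hard class.

We will slide a ball along a geodesic, first shrinking it and then enlarging it. The space $\mathcal P_d$ contains flats, in which this would destroy convexity. We therefore enlarge the ball only where enough curvature is present.

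Split matrices into blocks of sizes $m_1=\lfloor d/2\rfloor$ and $m_2=\lceil d/2\rceil$. Set
$$
\Theta=\operatorname{diag}(I_{m_1},-I_{m_2}),\qquad\theta=\Theta/\sqrt d,\qquad\Gamma(s)=e^{s\theta},
$$
$$
\iota(X)=\tfrac1d\big(\log\det X_{11}+\log\det X_{22}-\log\det X\big).
$$
The function $\iota$ is invariant under block diagonal congruences, which include the translations along $\Gamma$.

Along a geodesic $Ae^{tW}A^\top$, the first two derivatives of $\log\det X_{11}$ have the form $\operatorname{tr}(PW)$ and $\operatorname{tr}(PW(I-P)W)$, where $P$ is an orthogonal projector. Writing $\|\cdot\|_1$ for the trace norm, we obtain
$$
|\iota'|\le\frac{3\|W\|_1}d\le\frac{3|W|}{\sqrt d},\qquad 0\le\iota''\le\frac{2|W|^2}d. \tag{9}
$$

**Lemma 5.4 (Typical Points).** There is a universal $c_0>0$ such that, for large $d$,
$$
\operatorname{vol}\big(\{\iota\le2c_0\}\cap B(I,2\sqrt d)\big)\le\tfrac12\operatorname{vol}B(I,\sqrt d).
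$$

*Proof.* Put $Y=X_{11}^{-1/2}X_{12}X_{22}^{-1/2}$. Then
$$
\iota(X)=-\tfrac1d\log\det(I-YY^\top)\ge|Y|^2/d .
$$
The volume of $\mathcal P_d$ has Lebesgue density $(\det X)^{-(d+1)/2}$. In the coordinates $(X_{11},X_{22},\sqrt2\,Y)$, it becomes $e^{d(d+1)\iota/2}$ times the volume of $\mathcal P_{m_1}\times\mathcal P_{m_2}\times\mathbb R^{m_1m_2}$.

By eigenvalue interlacing, $|\log X_{ii}|\le|\log X|$. So the set in question lies in a product of three balls, of radii $2\sqrt d$, $2\sqrt d$ and $2\sqrt{c_0d}$.

Each of the three factors, and $\mathcal P_d$ itself, has dimension $N$ of order $d^2$ and $\mathrm{Ric}\ge-d/4$. By (1), a ball of radius $t\sqrt d$ with $t\le2$ in any of them has volume $(t/\sqrt d)^Ne^{O(d^2)}$. The three dimensions add up to $n$. For $c_0\le1$, the ratio of the two volumes in the statement is thus at most $c_0^{m_1m_2/2}e^{O(d^2)}$. Take $c_0$ small. ∎

**Lemma 5.5 (Joint Convexity).** The Hessian of $(X,s)\mapsto\operatorname{dist}(X,\Gamma(s))^2$ in a direction $(V,\sigma)$ is at least $2(|V|-|\sigma|)^2$. If $\iota(X)\ge c_0$ and $\operatorname{dist}(X,\Gamma(s))\le4\sqrt d$, it is at least $c(|V|^2+\sigma^2)$.

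*Proof.* Translate so that $s=0$, and write $X=e^W$. In a parallel frame, the second variation formula gives the Hessian as
$$
2\int_0^1\Big(|Z'|^2+\tfrac14|[W,Z]|^2\Big)dt,
$$
where $Z$ is the Jacobi field with $Z(0)=\sigma\theta$ and $Z(1)=V$. The first term gives the first claim.

Work in an eigenbasis of $W$, with eigenvalues $w_i$, and put $\omega_{ij}=|w_i-w_j|/2$. We use the inequality $\int_0^1(z'^2+\omega^2z^2)\ge z(0)^2\,\omega\tanh\omega$ in each entry. The Hessian is then at least $2\sigma^2\,\Xi/d$, where
$$
\Xi=\sum_{i,j}\Theta_{ij}^2\,\omega_{ij}\tanh\omega_{ij}.
$$
It remains to show that $\Xi\ge cd$.

Let $W_T$ be $W$ with its eigenvalues truncated to $[-T,T]$, where $T=96/c_0$, and let $\bar X=e^{W_T}$. The matrices $W$ and $W_T$ commute, and $\|W-W_T\|_1\le|W|^2/T\le16d/T$. By (9), $\iota(\bar X)\ge c_0/2$.

The diagonal blocks of $\bar X$ and their Schur complements have spectrum in $[e^{-T},e^T]$. So the matrix $Y$ associated with $\bar X$ satisfies $I-YY^\top\succeq e^{-2T}I$. Hence
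$$
\frac{c_0d}2\le e^{2T}|Y|^2\le e^{4T}|\bar X_{12}|^2=\frac{e^{4T}}8\big|[\bar X,\Theta]\big|^2
\le\frac{e^{6T}}8\sum_{i,j}\Theta_{ij}^2\min\{4\omega_{ij}^2,1\}\le C\,\Xi.\qquad∎
$$

*Proof of Theorem 5.3.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes below $c_0$ and equals $1$ above $2c_0$. For a small universal $\eta\in(0,1)$, define on $B(I,3\sqrt d)\times[0,\sqrt d]$
$$
\Phi(X,s)=\operatorname{dist}(X,\Gamma(s))^2+\frac\eta4\big(s\sqrt d+s^2\big)-\eta s^2\zeta(\iota(X)).
$$
Let $F(X)=\min_s\Phi(X,s)$ and $\mathcal C=\{F\le d\}$. Then
$$
B:=B(I,\sqrt d)\subseteq\mathcal C\subseteq B\big(I,\tfrac52\sqrt d\big).
$$

*Strong convexity.* By (9), the Hessian of $s^2\zeta(\iota(X))$ is bounded by a universal constant, and it vanishes where $\iota\le c_0$. Where $\iota\ge c_0$, the second claim of Lemma 5.5 absorbs this term if $\eta$ is small. Elsewhere, the Hessian of $\Phi$ is at least $2(|V|-|\sigma|)^2+\eta\sigma^2/2$.

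So $\Phi$ is jointly $c$-strongly convex, and its partial minimum $F$ is $c$-strongly convex. By (9), $F$ is also $C\sqrt d$-Lipschitz. Along a geodesic of length $\ell$ with endpoints in $\mathcal C$, we have $F(\gamma(t))\le d-\frac c2t(1-t)\ell^2$. This gives (2) with $\alpha=c'/\sqrt d$. For small $c'$, the balls in (2) stay in the domain of $F$, since $\ell\le5\sqrt d$.

*Volume.* Taking $s=\sqrt d$ shows that $\mathcal C$ contains
$$
B\Big(\Gamma(\sqrt d),\sqrt{(1+\eta/2)d}\Big)\cap\{\iota\ge2c_0\}.
$$
By (1), Lemma 5.4 and the invariance of $\iota$,
$$
\operatorname{vol}\mathcal C\ge\big((1+\eta/2)^{n/2}-\tfrac12\big)\operatorname{vol}B\ge4\operatorname{vol}B .
$$

*Hiding.* Let $X=e^W$. Since $\operatorname{Exp}_I^{-1}$ is $1$-Lipschitz, $\operatorname{dist}(X,\Gamma(s))\ge|W-s\theta|$. If $\langle W,\theta\rangle\le\eta\sqrt d/8$, it follows that $\Phi(X,s)\ge|W|^2$ for all $s$. Thus every $e^W\in\mathcal C\setminus B$ has $\langle W,\theta\rangle>\eta\sqrt d/8$.

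Replace $\mathcal C$ by $U\mathcal CU^\top$, with $U$ Haar distributed on $SO(d)$. Fix $W$ with $|W|\le3\sqrt d$. The function $U\mapsto\langle W,U\theta U^\top\rangle$ has mean $\operatorname{tr}W\operatorname{tr}\theta/d\le3/\sqrt d$. It is $6$-Lipschitz in the Frobenius norm, because $\theta$ has operator norm $d^{-1/2}$.

A $1$-Lipschitz function on $SO(d)$ exceeds its mean by $t$ with probability at most $e^{-cdt^2}$ [18, Chapter 5]. Taking $t$ of order $\eta\sqrt d$ gives $p\le e^{-cd^2}$, and Lemma 5.1 applies. ∎

**Remark (Bottlenecks).** The bodies in Theorems 5.2 and 5.3 have $R/r$, $kR$ and $1/\tau$ bounded independently of the dimension. In hyperbolic space, the aperture bound comes from the convex hull of $B(o,r)$ and one point, which is a planar computation. By Proposition 4.2, their Cheeger constants must therefore be exponentially small in $n$. In particular, Theorem 3.1(a) fails for every fixed ratio $\lambda/k<1$.

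## 6 Conclusion

A boundary of curvature $\lambda$ compensates for Ricci curvature down to $-(n-1)\lambda^2$, and the constant in this bound cannot be improved. In negative curvature, strong convexity of sets thus separates polynomial from exponential complexity for sampling and volume.

Several quantitative questions remain. We locate the threshold on $\mathcal P_d$ only up to a constant factor. In variable curvature, our volume algorithm needs twice the strong convexity that sampling needs. The function $c_*$ in Theorem 3.1(a) decays much faster than the bound in (c), and we do not know whether a Ricci bound suffices for the latter. We have not optimized the exponents in the running times.

## Appendix A: Technical Lemmas

We combine a Hessian comparison with the Riemannian convolution of Greene and Wu [19]. Xia and Xiong [20] follow the same route for smooth boundaries in nonnegative curvature. In this appendix, implicit constants may depend on $\mathcal C$.

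### A.1 Distance to the Boundary

Let $p$ be an interior point of $\mathcal C$, and let $l=\rho(p)$. Let $\sigma:[0,l]\to\mathcal C$ be a unit-speed segment from a nearest boundary point $q$ to $p$. For $X\in T_p\mathcal M$, let $X_t$ be the parallel transport to $\sigma(t)$ of the component of $X$ orthogonal to $\sigma$. Put $j(t)=e^{\lambda(l-t)}$ and
$$
S_p(X)=\int_0^lj^2\Big(\lambda^2|X_t|^2+\mathrm{Rm}(X_t,\sigma',\sigma',X_t)\Big)dt .
$$
Then $S_p=O(\rho(p))$. The Ricci bound gives $\operatorname{tr}S_p\ge0$. If $\sec\ge-\lambda^2$, then $S_p\ge0$.

**Lemma A.1 (Hessian Comparison).** For every $\varepsilon>0$, the function $s\mapsto\rho(\operatorname{Exp}_psX)$ is touched from above at $0$ by a smooth function with first derivative $\langle X,\sigma'(l)\rangle$ and second derivative at most $-\lambda|X_l|^2-S_p(X)+\varepsilon$.

*Proof.* Let $\nu=\sigma'(0)$ and $0<\alpha<\lambda/2$. We first prove a local scaling inequality:
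$$
\langle\xi,\nu\rangle\ge\alpha|\xi|^2\qquad\text{for all small }\xi\text{ with }\operatorname{Exp}_q\xi\in\mathcal C. \tag{10}
$$
If it fails, choose $0<\alpha'<\alpha$ such that $\xi'=\xi-\alpha'|\xi|^2\nu$ has $\langle\xi',\nu\rangle<0$. For small $t>0$, (2) gives $\operatorname{Exp}_q(t\xi')\in\mathcal C$. The first variation formula gives $\operatorname{Exp}_q(-t\xi')\in B(p,l)\subseteq\mathcal C$. So $q$ is the midpoint of a short chord, and (2) makes it an interior point. This contradiction proves (10).

Let $\lambda'<2\alpha$ and $v=j(0)X_0$. By (10), the curve
$$
s\mapsto\operatorname{Exp}_q\big(sv+\tfrac12\lambda's^2|v|^2\nu\big)
$$
avoids the interior of $\mathcal C$ for small $s$. Join it to $\operatorname{Exp}_p(sX)$ by a variation of $\sigma$ with field $jX_t+(t/l)\langle X,\sigma'(l)\rangle\sigma'$. The length of the varied curve bounds $\rho(\operatorname{Exp}_psX)$ from above. It has the stated first derivative, and its second derivative is
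$$
\int_0^l\Big(j'^2|X_t|^2-j^2\,\mathrm{Rm}(X_t,\sigma',\sigma',X_t)\Big)dt-\lambda'j(0)^2|X_0|^2 .
$$
Now use $j'^2=\lambda^2j^2$ and $j(0)^2=1+2\lambda\int_0^lj^2$, and take $\lambda'$ close to $\lambda$. ∎

### A.2 Proof of Lemma 3.2

If $\sec\ge-\lambda^2$, Lemma A.1 shows that $\rho$ is concave. In general, it shows that $w=e^{-\lambda\rho}$ is uniformly semiconvex in the interior of $\mathcal C$, and strictly convex where $\rho$ is small. By Alexandrov's theorem, $w$ is twice differentiable almost everywhere. At such points $\sigma$ is unique, so $S$ is measurable, and
$$
|\nabla w|=\lambda w,\qquad\operatorname{Hess}w\ge w(\lambda^2g+\lambda S).
$$

*Smoothing.* On $\{\rho\ge\delta/2\}$, let
$$
w_\delta(x)=\int_{T_x\mathcal M}w(\operatorname{Exp}_x\delta^2v)\,\chi(v)\,dv,
$$
where $\chi$ is a smooth radial probability density supported in the unit ball. Then $w_\delta$ is smooth and $w_\delta=w+O(\delta^2)$. Moreover, $|\nabla w_\delta|\le\lambda w+O(\delta^2)$, and $\nabla w_\delta\to\nabla w$ almost everywhere.

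Transport $v$ in parallel along a unit-speed geodesic $\gamma$. The curve $\operatorname{Exp}_{\gamma(s)}(\delta^2v)$ has acceleration $O(\delta^2)$, and its velocity is within $O(\delta^2)$ of the parallel transport of $\gamma'$. By semiconvexity, the second difference quotients of $w$ along these curves are bounded below. Fatou's lemma gives
$$
\operatorname{Hess}w_\delta\ge w_\delta(\lambda^2g+\lambda\bar S)-O(\delta^2)g,
$$
where $\bar S$ is an average of parallel transports of $S$. Like $S$, it has nonnegative trace, is $O(\rho)$, and is nonnegative under the sectional bound.

Put $\varphi=-\log w_\delta-\lambda\delta$. Then $\varphi=\lambda(\rho-\delta)+O(\delta^2)$, and
$$
|\nabla\varphi|\le\lambda+O(\delta^2),\qquad
-\operatorname{Hess}\varphi\ge\lambda^2g-d\varphi^2+\lambda\bar S-O(\delta^2)g. \tag{11}
$$

*The domain.* Let $\Omega=\{\rho\ge\delta/2,\ \varphi\ge0\}$. For small $\delta$, it lies between $\{\rho\ge2\delta\}$ and $\{\rho\ge3\delta/4\}$. Since $\partial\mathcal C$ has measure zero, $\operatorname{vol}(\mathcal C\setminus\Omega)\to0$.

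Where $\rho\le2\delta$, both $w$ and $w_\delta$ are strictly convex, so neither has a local maximum along a geodesic there. Consider a minimizing geodesic in $\mathcal C$ between two points of $\Omega$. By (2), it lies in the interior of $\mathcal C$. The maximum principle for $w$ keeps it in $\{\rho\ge3\delta/4\}$, and the one for $w_\delta$ then keeps it in $\Omega$. So $\Omega$ is a body.

If $\nabla\varphi$ vanished at a boundary point, strict convexity of $w_\delta$ would isolate that point in $\Omega$. Hence $\partial\Omega$ is smooth, and (11) gives $\mathrm{II}\ge\lambda-O(\delta)$.

*The weight.* Set $\varepsilon=\sqrt\delta$ and $\psi=(1-\varepsilon)\varphi-\varepsilon\varphi^2$. For small $\delta$, we have $\psi\ge0$ and $|\nabla\psi|\le(1-\varepsilon/2)\lambda$. This bound is smaller than $\mathrm{II}$ on $\partial\Omega$. By (11),
$$
-\operatorname{Hess}\psi\ge(1-\varepsilon-2\varepsilon\varphi)\Big(\lambda^2g-(1-2\varepsilon)\,d\varphi^2-O(\delta^2)g+\lambda\bar S\Big).
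$$
Taking the trace gives the bound on $\Delta\psi$. Under the sectional bound, we may drop $\bar S$. The remaining form $H$ is positive semidefinite, and it differs from $\lambda^2g-d\psi^2$ by $o(1)$. Letting $\delta\to0$ gives the required sequence. ∎
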